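# The Approximability of Half-Duplex Joint Routing and Scheduling in Millimeter-Wave Cellular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A half-duplex millimeter-wave base station with several RF chains can serve many beams at once, but it cannot transmit while it receives. Joint routing and scheduling is then NP-hard, even without interference. We study how much of the optimal max-min throughput of an interference-free network can be obtained in polynomial time. Our main result is a sharp threshold for networks in which a station may have any number of antenna panels, each with boundedly many links. There is a constant $\alpha^*\in(1/2,2/3]$ such that a randomized algorithm attains every smaller ratio, while every larger ratio is Unique-Games-hard for a sufficiently large bound. Without any bound on the links, we attain every ratio below $1/2$. We approach $3/5$ when each neighbor can occupy only a vanishing share of a panel's RF chains. Finally, every ratio above $2/3$ is Unique-Games-hard even for identical single-panel radios and single-stream links.

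## I. Introduction

Dense millimeter-wave (mmWave) deployments are affordable only if most mmWave base stations (mmBSs) reach the gateway (eNB) over wireless links. The throughput of such a backhaul depends on the routes and on which links are active together. Yuan, Lin, Widmer and Hollick [1] formulated this as *maximum throughput fair scheduling* (MTFS) and solved it in polynomial time with matchings.

They handle a station with several RF chains by expanding it into one vertex per chain. The expansion allows one chain to transmit while another receives. Once this is forbidden, MTFS becomes NP-hard [2]. The goal of this paper is to find out how much throughput the hardness costs.

We call a problem *UG-hard* if it is NP-hard under Khot's Unique Games Conjecture [5]. A recent preprint [6] gives a proof of the conjecture, with which our hardness results become NP-hardness results. We obtain the following for interference-free networks.

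- **A sharp threshold.** With boundedly many links per antenna panel, the ratio $\alpha^*-\varepsilon$ is attainable, and $\alpha^*+\varepsilon$ is UG-hard for a large enough bound (Theorem 1). We prove $1/2<\alpha^*\le2/3$ (Theorem 5).
- **Algorithms without a degree bound.** The ratio $1/2-\varepsilon$ is attainable in every network (Theorem 2). It improves to nearly $3/5$ if each neighbor can use only a small share of a panel's RF chains (Theorem 3).
- **Hardness for simple radios.** With identical single-panel radios and single-stream links, $2/3+\varepsilon$ is UG-hard (Theorem 4).

The last result contrasts with the two extremes. With one RF chain per station, MTFS is solvable exactly. With unlimited RF chains, choosing a slot is Max-DiCut, which has a $0.874$-approximation [7]. The case in between is harder than both.

We do not determine the numerical value of $\alpha^*$, and the algorithm that attains it is of theoretical interest. The matching hardness uses many panels per station. For single-panel stations, and for unbounded degree, we obtain bounds rather than an exact threshold.

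Sec. II reviews related work, and Sec. III gives the model. Sec. IV reduces scheduling to a cut problem. Sec. V proves the threshold. Secs. VI and VII contain the explicit algorithms and bounds, and Sec. VIII concludes.

## II. Related Work

Scheduling by matchings goes back to Hajek and Sasaki [4]. For half-duplex radios with several RF chains, [2] proves NP-hardness and solves a uniform special case. It also gives approximation algorithms, whose general guarantees deteriorate as the number of RF chains grows. Gómez-Cuba and Zorzi [3] study stations with at least as many RF chains as neighbors and leave the case of fewer chains open. Choosing the transmitters at random gives the ratio $1/4$. We know of no better constant for the general problem.

Raghavendra [8] showed that, under the Unique Games Conjecture, a semidefinite program (SDP) is optimal for every constraint satisfaction problem of bounded arity. Our objective is not of this kind, because the value of a set of transmitters is a matching optimum over the whole network. Packing programs can be approximated by local computations [11], but the resulting local terms are not themselves scheduling problems. We close this gap with a covering network, using Angluin's observation [12] that a local algorithm cannot distinguish a graph from its covers. Lemma 6 adapts constructions of [9], [10].

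Submodularity of matching values is related to Shapley's work [13], and it is known for unweighted matchings across a cut [14]. We use the double greedy method [15], [16], hyperplane rounding [17] and shifted independent rounding [18]. Our $2/3$ bound combines the Max-Cut test of [19] with matchings in the hypercube. Austrin [20] earlier derived hardness of submodular maximization from Unique Games. The multi-scale levels that make our instances acyclic follow [21].

## III. System Model

A network $G$ has one eNB and a set $\mathcal W$ of mmBSs, together called *nodes*. Each node owns one or more *panels*, and panel $p$ has $R_p$ RF chains. A directed link $e=(p,q)\in\mathcal E$ joins panels of different nodes. It carries up to $d_e\le\min(R_p,R_q)$ streams, each of capacity $c_e$. Parallel links are allowed, and links do not interfere.

Let $\delta(p)$ be the set of links at $p$. The *degree* of $G$ is $\max_p|\delta(p)|$. With one panel per node, this is the interference-free model of [2]. The model of [1] moreover has *full-rank* links, meaning $d_e=\min(R_p,R_q)$.

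**Definition 1 (Slot).** A slot is an integer vector $z$ with
$$0\le z_e\le d_e\quad\forall e,\qquad \sum_{e\in\delta(p)}z_e\le R_p\quad\forall p, \tag{1}$$
such that no node has both an active incoming link and an active outgoing link.

A schedule is a convex combination of slots. The throughput of an mmBS is its incoming rate minus its outgoing rate. The max-min throughput $\theta^*$ is the largest value that a schedule gives to all mmBSs at once. An algorithm for MTFS has *ratio* $\alpha$ if its schedule gives every mmBS at least $\alpha\theta^*$. A randomized algorithm must do so with high probability.

## IV. Preliminary: The Slot Value Function

Give each link a weight $w_e\ge0$ per stream. A link is *cut* by a node set $S$ if it goes from $S$ to its complement.

**Definition 2 (Slot Value).** The slot value $f(S)$ is the maximum of $w\cdot z$ subject to (1), where $z$ is supported on the links cut by $S$.

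The cut links form a bipartite graph, so this linear program has an integral optimum. Hence the heaviest slot has weight $\mathrm{opt}=\max_S f(S)$. We identify $S$ with its *mode vector* $\chi$, which is $+1$ on $S$ and $-1$ elsewhere.

Let $\Omega=\sum_e w_ed_e$. If the degree is at most $D$, a random $S$ with $z_e=d_e/D$ on the cut links shows that
$$\mathrm{opt}\ge\Omega/(4D). \tag{2}$$

**Lemma 1.** *The function $f$ is submodular.*

*Proof.* Write $p\in S$ if the owner of $p$ is in $S$. By duality,
$$f(S)=\min_{a,b\ge0}\ \sum_{p\in S}R_pa_p+\sum_{q\notin S}R_qb_q+\sum_{e=(p,q)}d_e(w_e-a_p-b_q)^+ .$$
Links that are not cut contribute nothing, because one of their two variables has no cost.

Let $(a,b)$ and $(a',b')$ be optimal for $S$ and $S'$. Use $(\min(a,a'),\max(b,b'))$ for $S\cup S'$, and $(\max(a,a'),\min(b,b'))$ for $S\cap S'$. The total cost of each panel does not increase. For each link, the two new values of $a_p+b_q$ lie between the two old ones and have the same sum. By convexity, the total cost of the link does not increase either. ∎

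A network is *acyclic* if its links form no directed cycle on the nodes.

**Lemma 2.** *Fix $\varepsilon>0$.*

*(a) A polynomial-time algorithm with expected ratio $\alpha$ for $\mathrm{opt}$ on the weighted acyclic subnetworks of $G$ yields ratio $\alpha-\varepsilon$ for MTFS on $G$.*

*(b) From a weighted acyclic network one can build, in polynomial time, an MTFS instance and a number $N$ with $(1-\varepsilon)\,\mathrm{opt}\le N\theta^*\le(1+2\varepsilon)\,\mathrm{opt}$. The instance consists of copies of the network, new nodes and new single-stream links. The new nodes may have any number of RF chains. The new links may share panels or have their own.*

Part (a) follows from duality, and part (b) chains shifted copies of the network. The proof is in Appendix A.

To build acyclic networks, we number the leaves of a complete $k$-ary tree of depth $J$ from left to right and call them *levels*. A *random block* $I$ is the set of levels below a uniform tree vertex at a uniform depth in $\{0,\dots,J-1\}$. Its children are $I_1,\dots,I_k$, in order. For a function $x$ on the levels, $x(I)$ denotes its average over $I$.

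**Lemma 3.** *If $|x|\le1$, then $\mathbb E|x(I_t)-x(I)|\le\sqrt{k/J}$ for every $t$.*

*Proof.* The averages along a random path from the root form a martingale bounded by 1. Its $J$ squared increments have total expectation at most 1. Hence $\frac1k\sum_t\mathbb E(x(I_t)-x(I))^2\le1/J$. ∎

## V. The Approximation Threshold

**Definition 3 (Threshold).** An *assembly* is a finite sum $F=\sum_jf_j$ of slot value functions of weighted acyclic networks, which may share nodes. A feasible SDP solution consists of unit vectors $\mathbf u_0,\mathbf u_v$ and, for each $j$, a distribution $\mu_j$ on the modes of network $j$. For all nodes $v,v'$ of that network it satisfies
$$\mathbb E_{\mu_j}\chi_v=\langle\mathbf u_0,\mathbf u_v\rangle,\qquad\mathbb E_{\mu_j}\chi_v\chi_{v'}=\langle\mathbf u_v,\mathbf u_{v'}\rangle. \tag{3}$$
Let $\mathrm{sdp}(F)$ be the maximum of $\sum_j\mathbb E_{\mu_j}f_j$, and define
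$$\alpha^*=\inf_{F\ne0}\ \frac{\max_\chi F(\chi)}{\mathrm{sdp}(F)}.$$

**Theorem 1.** *Let nodes have any number of panels, and fix $\varepsilon>0$.*

*(i) For every fixed $D$, MTFS on networks of degree at most $D$ has a randomized polynomial-time algorithm with ratio $\alpha^*-\varepsilon$.*

*(ii) For some $D$, it is UG-hard to approximate $\theta^*$ with ratio $\alpha^*+\varepsilon$ on networks of degree at most $D$.*

Secs. V-A to V-D prove (i). By Lemma 2(a), it suffices to approximate $\mathrm{opt}$ on an acyclic network $G$ of degree at most $D$. We delete links of weight zero and panels without links.

### A. A local form of the objective

Put $r=\lceil2D/\varepsilon\rceil^2$ and $\Omega_p=\sum_{e\in\delta(p)}w_ed_e$, so that $\sum_p\Omega_p=2\Omega$. Let $B_p$ be the set of owners of the panels within distance $r$ of $p$, in the undirected graph of panels and links. Then $|B_p|\le k:=(D+1)^r$.

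**Lemma 4.** *One can compute functions $\psi_p:\{\pm1\}^{B_p}\to[-D,D]$ such that, for all $\chi$,*
$$f(\chi)-\varepsilon\Omega\le\sum_p\Omega_p\psi_p(\chi)\le f(\chi).$$

*Proof.* Let $Q$ be the box of vectors $\xi\in[0,1]^{\mathcal E}$ supported on the cut links. Define
$$\lambda_p(\xi)=\sum_{e\in\delta(p)}\frac{d_e\xi_e}{R_p},\qquad\Phi(\xi)=\sum_ew_ed_e\xi_e-\sum_p\Omega_p(\lambda_p(\xi)-1)^+.$$
Dividing $\xi_e$ by $\max(1,\lambda_p,\lambda_q)$ for each $e=(p,q)$ makes $(d_e\xi_e)_e$ feasible for (1). The weight lost is at most the penalty term. Thus $\max_Q\Phi=f(\chi)$.

The concave function $\Phi$ has the supergradient
$$g_e=w_ed_e-\sum_{p:\,e\in\delta(p)}\Omega_p\frac{d_e}{R_p}\mathbf 1[\lambda_p>1].$$
For $e=(p,q)$ it satisfies $|g_e|\le M_e:=\Omega_p+\Omega_q$. Start from $\xi^0=0$. Obtain $\xi^{t+1}$ by adding $g_e^t/(M_e\sqrt r)$ to each coordinate and clipping to $Q$.

Let $\xi^*$ be a maximizer. Expanding $(\xi_e^{t+1}-\xi_e^*)^2$ and summing over $t$ gives
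$$\sum_{t<r}g_e^t(\xi_e^*-\xi_e^t)\le M_e\sqrt r.$$
We have $\sum_eM_e\le2D\Omega$. By concavity, the average $\bar\xi$ of $\xi^0,\dots,\xi^{r-1}$ therefore satisfies $\Phi(\bar\xi)\ge f(\chi)-\varepsilon\Omega$. Set
$$\psi_p=\frac1{2\Omega_p}\sum_{e\in\delta(p)}w_ed_e\bar\xi_e-(\lambda_p(\bar\xi)-1)^+ .$$
Then $\sum_p\Omega_p\psi_p=\Phi(\bar\xi)$ and $|\psi_p|\le D$. Each iteration passes information only between links that share a panel, so $\psi_p$ depends only on the modes in $B_p$. ∎

Our relaxation, called (R), has unit vectors $\mathbf u_0,\mathbf u_v$ and a distribution $\mu_p$ on $\{\pm1\}^{B_p}$ for every panel. It maximizes $\sum_p\Omega_p\mathbb E_{\mu_p}\psi_p$ subject to two conditions:

- each $\mu_p$ satisfies (3);
- for each link $(p,q)$, the distributions $\mu_p$ and $\mu_q$ agree on $B_p\cap B_q$.

The value of (R) is at least $\mathrm{opt}-\varepsilon\Omega$. It has polynomial size, and uniform distributions give a strictly feasible point. So a feasible solution with rational $\mu_p$, within $\varepsilon\Omega$ of the optimum, can be found in polynomial time.

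### B. The covering network

The $\mu_p$ need not come from one distribution on the modes of $G$, so Definition 3 does not yet apply. We show that they do come from one distribution on a larger network. That network is used only in the analysis.

**Lemma 5.** *Take a feasible solution of (R) with rational $\mu_p$. There are a weighted acyclic network $\tilde G$, a random mode vector $\tilde\chi$ on it and an integer $M_0$ with the following properties.*

*(a) For each $p$ there are $M_0$ injections $\iota$ of $B_p$ into the nodes of $\tilde G$, counted with multiplicity, such that $\tilde\chi\circ\iota$ has distribution $\mu_p$.*

*(b) The slot value function $\tilde f$ of $\tilde G$ satisfies, for all mode vectors $\sigma$,*
$$\tilde f(\sigma)-\varepsilon M_0\Omega\le\sum_{p,\iota}\Omega_p\psi_p(\sigma\circ\iota)\le\tilde f(\sigma).$$

*Proof.* Let $M$ be a common denominator of the probabilities. Write $\mu_p$ as the uniform distribution on a list $\sigma_p(1),\dots,\sigma_p(M)$. For each link $e=(p,q)$, choose a permutation $\pi_e$ of $[M]$ such that $\sigma_p(i)$ and $\sigma_q(\pi_e(i))$ agree on $B_p\cap B_q$ for all $i$.

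The panels of $\tilde G$ are the pairs $(p,\gamma)$, where $\gamma$ ranges over the $M_0=M!$ permutations of $[M]$. Each link $e=(p,q)$ gives a link from $(p,\gamma)$ to $(q,\pi_e\gamma)$. Panels and links keep their parameters.

The nodes are the classes of triples $(p,\gamma,v)$, $v\in B_p$, under the equivalence generated by
$$(p,\gamma,v)\sim(q,\pi_e\gamma,v)\qquad\text{for }e=(p,q),\ v\in B_p\cap B_q.$$
Let $\iota_{p,\gamma}(v)$ be the class of $(p,\gamma,v)$. If $v$ owns $p$, then $\iota_{p,\gamma}(v)$ owns $(p,\gamma)$. Equivalent triples have the same $v$. Hence each $\iota_{p,\gamma}$ is injective, and $\tilde G$ is acyclic because it maps onto $G$.

Choose $i\in[M]$ uniformly, and give the class of $(p,\gamma,v)$ the mode that $v$ has in $\sigma_p(\gamma(i))$. The choice of $\pi_e$ makes this well defined. This proves (a).

Now consider a walk of length at most $r$ from $p$ to a panel owned by $v$. Every panel $p'$ on the walk has $v\in B_{p'}$. So its lift from $(p,\gamma)$ ends at a panel owned by $\iota_{p,\gamma}(v)$. Thus the walks of length at most $r$ from $(p,\gamma)$ under $\sigma$ meet the same parameters and modes as those from $p$ under $\sigma\circ\iota_{p,\gamma}$. By induction on the iterations, the function that Lemma 4 assigns to $(p,\gamma)$ is $\psi_p(\sigma\circ\iota_{p,\gamma})$. Applying Lemma 4 to $\tilde G$ gives (b). ∎

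### C. Rounding schemes

Fix $\eta>0$ with $1/\eta$ an integer. To *perturb* a random mode vector, replace each coordinate independently, with probability $\eta$, by a fresh random sign. If the coordinate had mean $b$, choose the mean of the fresh sign in $[-1/2,1/2]$ so that the new mean is the multiple of $\eta$ nearest to $(1-\eta)b$. Ties are broken by a fixed rule.

Perturbation multiplies the covariance matrix by $(1-\eta)^2$ and adds at least $3\eta/4$ to every diagonal entry. So the new correlation matrix satisfies $C\succeq(\eta/2)I$.

We can also perturb every $\mu_p$ in a solution of (R), obtaining $\mu_p'$. By (3), the resulting means $b_v$ and correlations again fit into one global matrix $C\succeq(\eta/2)I$.

A *scheme* consists of a finite set $Y$ of unit vectors in some $\mathbb R^{n_0}$ and a sign $\varphi(b,y)$ for each $b\in\eta\mathbb Z\cap(-1,1)$ and $y\in Y$. It is applied to $(b,C)$ as follows. Sample standard Gaussian vectors $g_v\in\mathbb R^{n_0}$ whose $n_0$ coordinates are independent, each with covariance $C$ across the nodes. Let $y_v\in Y$ be nearest to $g_v/\|g_v\|$, and output $\chi_v^\varphi=\varphi(b_v,y_v)$.

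**Lemma 6.** *Let $f$ be the slot value function of any weighted acyclic network, and let $\chi'$ be a perturbed random mode vector on it. For every $\varepsilon'>0$, some scheme applied to the means and correlations of $\chi'$ satisfies*
$$\mathbb Ef(\chi^\varphi)\ge\alpha^*\,\mathbb Ef(\chi')-\varepsilon'.$$

*Proof.* Let the network have $n$ nodes. Take a small $\beta>0$, and then $0<\tau<\min(\eta/2,\beta^n/n^2)$. Call a tuple $(y_v)$ *good* if $|\langle y_v,y_{v'}\rangle-C_{vv'}|\le\tau$ for all $v,v'$. Its entries are then distinct. For large $n_0$ and a fine net $Y$, the sampled tuple is good with probability at least $1-\beta$.

Form an assembly $F$ whose nodes are the pairs $(b,y)$. For each good tuple it has a copy of $f$ on the nodes $(b_v,y_v)$, weighted by the probability of the tuple. Assign the vectors
$$\mathbf u_{b,y}=(1-\beta)\big(b\,\mathbf u_0+\sqrt{1-b^2}\,y\big)+\sqrt{1-(1-\beta)^2}\,\mathbf e_{b,y},$$
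where $\mathbf u_0$ and the $\mathbf e_{b,y}$ are orthonormal and orthogonal to $\mathbb R^{n_0}$.

Replace each coordinate of $\chi'$ by a uniform sign with probability $\beta$. The resulting distribution gives every point probability at least $(\beta/2)^n$. On a good tuple, its first moments satisfy (3), and its second moments miss (3) by amounts $\tau_{vv'}$ with $|\tau_{vv'}|\le\tau$. Add $2^{-n}\sum_{v<v'}\tau_{vv'}\sigma_v\sigma_{v'}$ to the probability of each point $\sigma$. This corrects the second moments, preserves the first moments and leaves a probability distribution.

Therefore $\mathrm{sdp}(F)\ge\mathbb Ef(\chi')-(n+2)\beta\max f$. Take $\varphi$ to be a maximizer of $F$. Since $f\ge0$, we get $\mathbb Ef(\chi^\varphi)\ge F(\varphi)\ge\alpha^*\mathrm{sdp}(F)$. A small enough $\beta$ proves the claim. ∎

The scheme in Lemma 6 depends on the network. The next lemma removes this dependence.

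**Lemma 7.** *There is a finite list of schemes, depending only on $D$, $\varepsilon$ and $\eta$, with the following property. For every acyclic $G$ of degree at most $D$ and every feasible solution of (R) with rational $\mu_p$, some listed scheme satisfies*
$$\Delta(\varphi):=\frac1\Omega\sum_p\Omega_p\Big(\mathbb E\psi_p(\chi^\varphi)-\alpha^*\,\mathbb E_{\mu_p'}\psi_p\Big)\ge-3\varepsilon.$$

*Proof.* First fix $G$ and the solution. Apply Lemma 6 to $\tilde G$ and the perturbation of $\tilde\chi$, with $\varepsilon'=\varepsilon M_0\Omega$. By Lemma 5(a), this perturbation has distribution $\mu_p'$ on each $\iota(B_p)$. So the output of the scheme on $\iota(B_p)$ is distributed as its output on $B_p$. Lemma 5(b) now gives $\Delta(\varphi)\ge-2\varepsilon$.

It remains to show that the set of all functions $\Delta$ is totally bounded in the supremum norm over schemes. We can then choose a finite $\varepsilon$-net inside this set and list one good scheme for each member.

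Each $\Delta$ is twice a convex combination of the terms in parentheses. Convex hulls of totally bounded sets are totally bounded, so it suffices to treat one term. A term is determined by the table of $\psi_p$, the number $\mathbb E_{\mu_p'}\psi_p$, at most $k$ means from a finite set, and a correlation matrix $C\succeq(\eta/2)I$ of order at most $k$. These data range over a compact set. We check that the term is continuous in them, uniformly in $\varphi$. Only the dependence on $C$ needs an argument.

Put $a=\eta/2$ and write $C=(1-a)C_0+aI$. Then $g_v=\sqrt{1-a}\,h_v+\sqrt a\,h_v^\circ$, where $h$ has covariance $C_0$ and the $h_v^\circ$ are independent. Given $h$, the outputs are independent, with means $\bar\varphi_v(h_v)$.

Let $\tau>0$. If $C'$ is close enough to $C$, continuity of the matrix square root couples $h$ and $h'$ so that each pair $h_v,h_v'$ has correlation at least $1-\tau$. The Hermite expansion [23] gives
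$$\mathbb E\big(\bar\varphi_v(h_v)-\bar\varphi_v(h_v')\big)^2\le2\max_{j\ge0}(1-a)^j\big(1-(1-\tau)^j\big)\le2\tau/a.$$
Hence $\mathbb E\psi_p(\chi^\varphi)$ changes by at most $Dk\sqrt{2\tau/a}$, whatever the scheme and its dimension. ∎

### D. The algorithm

Choose $\eta\le\varepsilon/(4Dk)$. The list of Lemma 7 is built into the algorithm. We give no bound on its size.

> **Algorithm 1: Computing a slot**
> 1. Solve (R) within $\varepsilon\Omega$.
> 2. Perturb the solution.
> 3. Apply every listed scheme, and compute the best slot for each resulting mode vector.
> 4. Return the heaviest of these slots.

*Proof of Theorem 1(i).* Step 1 gives value at least $\mathrm{opt}-2\varepsilon\Omega$. Step 2 loses at most $4Dk\eta\,\Omega\le\varepsilon\Omega$. By Lemmas 4 and 7, the expected weight returned is at least $\alpha^*\mathrm{opt}-6\varepsilon\Omega$. By (2), this is at least $(\alpha^*-24D\varepsilon)\,\mathrm{opt}$. Rescale $\varepsilon$ and apply Lemma 2(a). ∎

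### E. Matching hardness

We use Raghavendra's theorem [8] in the following form. Fix finitely many payoff functions of Boolean variables, with values in $[0,1]$. Suppose that some convex combination of their applications has optimum at most $s$, and SDP value at least $c$ under (3). Then, for every $\varepsilon'>0$, it is UG-hard to distinguish such combinations with optimum at least $c-\varepsilon'$ from those with optimum at most $s+\varepsilon'$.

That reduction adds independent noise to every query. Applications with a repeated variable therefore have negligible weight, and we discard them.

*Proof of Theorem 1(ii).* Take an assembly with rational weights and ratio below $\alpha^*+\varepsilon/2$. Apply the theorem to its summands, normalized to $[0,1]$. Let $k$ bound their numbers of nodes and $D$ their degrees. A resulting instance $F$ is a union of acyclic networks, but the union may have cycles.

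Create a node $(v,\ell)$ for every variable $v$ and every level $\ell$ of the $k$-ary tree. Sample a summand $f_j(v_1,v_2,\dots)$ of $F$, with its nodes in topological order. Sample a random block $I$ and independent uniform levels $\ell_t\in I_t$. For each outcome, install a copy of network $j$ on the nodes $(v_t,\ell_t)$, using new panels and multiplying its weights by the probability of the outcome.

Every link goes to a higher level, so the new network is acyclic. Its degree is at most $D$. Modes that ignore the level show that $\mathrm{opt}\ge\max F$.

Conversely, fix any modes, and let $x_v(I)$ be the fraction of levels in $I$ at which $v$ transmits. The slot value is the expectation of the multilinear extension of $f_j$ at $(x_{v_t}(I_t))_t$. By Lemma 3, replacing every $I_t$ by $I$ changes it by at most $k\sqrt{k/J}$. For fixed $I$, the result is the expected value of $F$ under independent random modes. Hence $\mathrm{opt}\le\max F+k\sqrt{k/J}$.

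Take $J$ to be a large constant. Lemma 2(b), with separate panels for the new links, transfers the gap to $\theta^*$. ∎

## VI. Approximation Algorithms for Arbitrary Degree

**Theorem 2.** *For every fixed $\varepsilon>0$, MTFS has a deterministic polynomial-time algorithm with ratio $1/2-\varepsilon$ on all networks of Sec. III.*

*Proof.* A nonnegative submodular function can be maximized deterministically with ratio $1/2$, using polynomially many evaluations [16]. Each evaluation of $f$ is a minimum-cost flow problem. Apply Lemmas 1 and 2(a). ∎

Line-of-sight links carry few streams, so a large array spreads its RF chains over many neighbors. We can then do better.

**Theorem 3.** *Suppose that the links between any panel $p$ and any one other node carry at most $R_p/\kappa$ streams in total, where $\kappa\ge1$. For every fixed $\varepsilon>0$, MTFS then has a randomized polynomial-time algorithm with ratio $3/5-3/\sqrt\kappa-\varepsilon$.*

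*Proof.* Take unit vectors $\mathbf u_0,\mathbf u_v$ and put $x_v=(1+\langle\mathbf u_0,\mathbf u_v\rangle)/2$. For a link $e$ from node $v$ to node $v'$, write $s=x_v$ and $t=1-x_{v'}$. Maximize $\sum_ew_ed_ey_e$ subject to
$$0\le y_e\le\min\big(s,\ t,\ \tfrac14\langle\mathbf u_0+\mathbf u_v,\mathbf u_0-\mathbf u_{v'}\rangle\big).$$
For each panel $p$ of a node $v$, also require that $\sum d_ey_e$ is at most $R_px_v$ over its outgoing links and at most $R_p(1-x_v)$ over its incoming links. This SDP has value at least $\mathrm{opt}$. We drop the links with $y_e=0$ and round in two ways.

*Independent rounding.* Let $\beta(x)=0.1+0.8x$, so that $\beta(x)\ge0.9x$ on $[0,1]$. Each node $v$ transmits independently with probability $\beta(x_v)$. Tentatively give each cut link
$$d_e\min\Big(1,\frac{0.9\,y_e}{\beta(s)\beta(t)}\Big)$$
streams. Given the mode of its owner, the load of $p$ has mean at most $R_p$. It is a sum of independent terms, one for each other node, each at most $R_p/\kappa$. So, given that $e\in\delta(p)$ is cut, its expected relative overload is at most $1/\kappa+1/\sqrt\kappa$.

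Scale each link down by the larger overload factor at its two ends. The result is feasible. In expectation, link $e$ keeps at least $(1-4/\sqrt\kappa)A_e\,d_ey_e$ streams, where
$$A_e=\min\big(0.9,\ \beta(s)\beta(t)/y_e\big).$$

*Hyperplane rounding.* Choose the transmitters by a random hyperplane, and give each cut link $d_ey_e/\max(s,t)$ streams. This is always feasible. By [17], link $e$ is cut with probability at least $0.878(1-\langle\mathbf u_v,\mathbf u_{v'}\rangle)/4$. So it receives $B_e\,d_ey_e$ streams in expectation, where
$$B_e\ge0.439\,(1-s-t+2y_e)^+/\max(s,t).$$

We claim that $\frac23A_e+\frac13B_e\ge0.6$. This is clear if $A_e=0.9$. Otherwise assume by symmetry that $y=y_e\le t\le s$. It suffices to bound
$$H=\frac{2\beta(s)\beta(t)}{3y}+0.1463\,\frac{1-s-t+2y}{s}.$$

If $s\le0.22$, then $\beta(t)/y\ge\beta(s)/s$ gives $H\ge0.1529/s+0.426s-0.186>0.6$.

If $s\ge0.22$, then $H$ increases with $t$, so we may set $t=y$. This gives
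$$H\ge\frac{32s}{75}+\frac1{150y}+\frac{4s}{75y}+\frac{0.1463}{s}+\frac{0.1463\,y}{s}-0.093.$$
Apply the weighted AM–GM inequality to the five positive terms, with weights $0.372$, $0.024$, $0.116$, $0.348$ and $0.140$. The powers of $s$ and $y$ cancel, and the resulting bound exceeds $0.6939$. This proves the claim.

The better of the two roundings thus has expected value at least $0.6(1-4/\sqrt\kappa)\,\mathrm{opt}$. Apply Lemma 2(a). ∎

## VII. Explicit Limits

### A. Hardness for single-panel radios

**Theorem 4.** *Fix $\varepsilon>0$, and let every node have one panel.*

*(i) Approximating $\theta^*$ with ratio $2/3+\varepsilon$ is UG-hard. This holds even if all nodes have the same number $R$ of RF chains, given in the input, and each ordered pair of nodes has at most one stream.*

*(ii) With full-rank links and nodes having either $1$ or $R$ RF chains, ratio $4/5+\varepsilon$ is UG-hard.*

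In (i), $R$ can be arbitrarily large, so Theorem 3 applies to these instances with $\kappa=R/2$.

The reduction uses two kinds of links on copies of the hypercube. *Test links* reward mode patterns that are stable under noise. *Cube links* reward patterns with a large matching across the cut. A pattern given by one coordinate earns both rewards. A pattern without influential coordinates must trade one against the other.

*Proof of (i).* Put $\rho=1-\varepsilon$. We use the noise operator $T_\rho$ on $\{\pm1\}^L$, and the hypercontractive inequality $\|T_{\sqrt\rho}h\|_{\nu}\le\|h\|_2$ for $\nu=1+1/\rho$ [23].

Start from a biregular bipartite Unique Games instance with sides $A,B$ and permutations $\pi_{ab}$ of $[L]$. An edge $ab$ is satisfied if $\pi_{ab}$ maps the label of $b$ to the label of $a$. For every $\zeta>0$ and a suitable constant $L$, it is UG-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$ [5], [24]. We choose $\zeta\le\varepsilon$ below.

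**Construction.** Use the levels of a binary tree of depth $J=\lceil2/\varepsilon^2\rceil$. The nodes are the tuples $(b,x,\ell,j)$ with $b\in B$, $x\in\{\pm1\}^L$, a level $\ell$ and $j\in[R]$. Let $n$ be their number. Fix a constant-degree expander on $[R]$ whose nontrivial normalized eigenvalues are at most $\varepsilon$ in absolute value.

- A *cube link* goes from $(b,x,\ell,j)$ to $(b,x',\ell,j')$, for all $j,j'$, whenever $x'$ arises from $x$ by changing one $+1$ to $-1$. Its weight is $2/(3nR)$.
- To sample a *test link*, choose $a\in A$ and independent neighbors $b,b'$. Choose a uniform $x$ and a $(-\rho)$-correlated $x'$. Choose a random block $I$, levels $\ell\in I_1$ and $\ell'\in I_2$, and an expander edge $(j,j')$. The link goes from $(b,x\circ\pi_{ab},\ell,j)$ to $(b',x'\circ\pi_{ab'},\ell',j')$. Its weight is $4/3$ times its total probability.

The network is acyclic, because test links raise the level and cube links lower the number of $+1$ entries within a level. The number of test links at a node does not depend on $R$. Choose $R$ so that this number is at most $\lfloor\varepsilon R\rfloor$.

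**Completeness.** Given a labeling of value at least $1-\zeta$, give $(b,x,\ell,j)$ the mode $x_i$, where $i$ is the label of $b$. The cut test links have weight at least $(1-2\zeta)(1+\rho)/3$. The cut cube links form disjoint copies of $K_{R,R}$ that cover all nodes. Activate the cut test links and an $(R-\lfloor\varepsilon R\rfloor)$-regular subgraph of each copy. Hence $\mathrm{opt}\ge1-O(\varepsilon)$.

**Soundness.** Suppose the value is at most $\zeta$, and fix a slot with modes $\chi$. Define
$$F_{b,I}(x)=\mathbb E_{\ell\in I,\,j}\,\chi(b,x,\ell,j),\qquad F_{a,I}(x)=\mathbb E_{b\sim a}F_{b,I}(x\circ\pi_{ab}),$$
and let $s=\mathbb E_{a,I}\langle F_{a,I},T_\rho F_{a,I}\rangle$.

By expander mixing, a random test link is cut with probability at most
$$\tfrac14\,\mathbb E\big(1+F_{a,I_1}(x)\big)\big(1-F_{a,I_2}(x')\big)+\varepsilon.$$
Lemma 3 lets us replace $I_1$ and $I_2$ by $I$, at a further cost of $\varepsilon$. Since $-\langle F,T_{-\rho}F\rangle\le\langle F,T_\rho F\rangle$, we obtain
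$$\text{weight of active test links}\le(1+s)/3+O(\varepsilon). \tag{4}$$

Let $\Lambda$ be the fraction of a node's RF chains used by cube links. The active cube links have weight $\mathbb E\Lambda/3$. For $h:\{\pm1\}^L\to[-1,1]$, put
$$\nabla h(x)=\max_i|h(x)-h(x^{\oplus i})|,$$
where $x^{\oplus i}$ is $x$ with coordinate $i$ flipped.

Fix $b$ and $\ell$. An active cube link from $x$ to $x'$ contributes $(h(x)-h(x'))/R\le\nabla h(x)/R$ to $\sum\chi h\Lambda$. Each node sends on at most $R$ links. Averaging over $x$ and $j$ gives
$$\mathbb E[\chi h]=\mathbb E[\chi h\Lambda]+\mathbb E[\chi h(1-\Lambda)]\le\mathbb E\nabla h+1-\mathbb E\Lambda. \tag{5}$$
Apply this with $h(x\circ\pi_{ab})=T_\rho F_{a,I}(x)$, and average over $a$, $b$, $I$ and $\ell\in I$. The left side becomes $s$, so
$$\text{weight of active cube links}\le\big(1-s+\mathbb E\nabla T_\rho F_{a,I}\big)/3. \tag{6}$$

It remains to bound the last term. Let $\partial_iF(x)=(F(x)-F(x^{\oplus i}))/2$ and $\mathrm{Inf}_i(F)=\|T_{\sqrt\rho}\,\partial_iF\|_2^2$. For $|F|\le1$, each influence is at most 1, and their sum is at most $\max_m m\rho^m\le1/\varepsilon$. If all influences are at most $\tau$, hypercontractivity gives
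$$\mathbb E(\nabla T_\rho F/2)^\nu\le\sum_i\|T_\rho\partial_iF\|_\nu^\nu\le\sum_i\mathrm{Inf}_i(F)^{\nu/2}\le\tau^{\nu/2-1}/\varepsilon.$$
Since $\nu>2$, we can fix $\tau$ so that this implies $\mathbb E\nabla T_\rho F\le\varepsilon$.

Suppose that, for some $I$, an $\varepsilon$ fraction of the functions $F_{a,I}$ have an influence above $\tau$. Label each such $a$ by such a coordinate. By convexity, at least a $\tau/2$ fraction of its neighbors $b$ have influence at least $\tau/2$ in the corresponding coordinate of $F_{b,I}$. Each $F_{b,I}$ has at most $2/(\varepsilon\tau)$ coordinates of that influence. Labeling $b$ by a random one satisfies an expected fraction of at least $\varepsilon^2\tau^2/4$ of the edges. We choose $\zeta$ smaller than this, which is a contradiction.

Hence $\mathbb E\nabla T_\rho F_{a,I}\le3\varepsilon$. Adding (4) and (6) gives $\mathrm{opt}\le2/3+O(\varepsilon)$. Lemma 2(b) and a rescaling of $\varepsilon$ finish the proof. ∎

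*Proof of (ii).* Drop the indices $\ell$ and $j$, leaving $n$ nodes $(b,x)$ with $R$ chains each. Give each cube link $R$ streams of weight $2/(5nR)$. Replace each test link by two new nodes with one RF chain each. One has links to both ends of the test link, and the other has links from both ends. These four links have weight $2/5$ times the probability of the test. Take $R$ large as before.

The network is acyclic and full-rank. At most one of the two new nodes can be active if the ends have equal modes, and both can be active otherwise. So completeness is again $1-O(\varepsilon)$. In the soundness case, the new links have weight at most $\frac25\big(1+\frac{1+s}2\big)$. By (5), the cube links have weight at most $(1-s)/5+O(\varepsilon)$. The sum is $4/5+O(\varepsilon)$. Apply Lemma 2(b) with one RF chain at each new node. ∎

### B. Bounds on the threshold

**Theorem 5.** $1/2<\alpha^*\le2/3$.

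*Proof.* The lower bound is proved in Appendix B. For the upper bound, take the network of Theorem 4(i) for a single edge $ab$ with the identity permutation. Set $R=1$, omit the expander, and give each test link its own panels. The nodes are now pairs $(x,\ell)$.

Let $\chi(x,\ell)=\pm x_i$, with a uniform sign and a uniform $i$. For the plus sign, the cut cube links form a perfect matching. To obtain the same for the minus sign, include every cube link in both directions and let it lead from level $\ell$ to level $\ell+1$, dropping those that would leave the last level. The network stays acyclic. For both signs, all but a $2^{-J}$ fraction of the nodes can be matched, so $f(\chi)\ge1-O(\varepsilon)$. Inequality (5), averaged over all levels, still holds for every $h$ that does not depend on the level.

Perturb $\chi$ with $\eta\le\varepsilon$. The means stay zero, and each active link survives with probability at least $1-2\eta$. By Lemma 6, some scheme has expected value at least $\alpha^*-O(\varepsilon)$.

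The Gaussian vector of node $(x,\ell)$ is $(1-\eta)h_x$ plus independent noise. Here $h_x=L^{-1/2}\sum_ix_iG_i$, with independent standard Gaussian vectors $G_i$. Given the $G_i$, the modes are independent with means $F(x)=\bar\varphi(h_x)$. Gaussian smoothing makes $\bar\varphi$ Lipschitz with constant $\eta^{-1/2}$, in any dimension.

The vectors $h_x$ and $h_{x^{\oplus i}}$ have correlation $\cos\vartheta$ with $\vartheta=O(L^{-1/2})$. Rotate one into the other. The velocity is a standard Gaussian vector independent of the position, so
$$\mathbb E|F(x)-F(x^{\oplus i})|^4\le3\vartheta^4/\eta^2.$$
Summing over $i$ gives $\mathbb E\nabla T_\rho F\le\mathbb E\nabla F=O(\eta^{-1/2}L^{-1/4})$.

Put $s=\mathbb E\langle F,T_\rho F\rangle$. By conditional independence, the test links contribute at most $(1+s)/3$. By (5) with $h=T_\rho F$, the cube links contribute at most $(1-s)/3+O(\eta^{-1/2}L^{-1/4})$. Let $L\to\infty$ and then $\varepsilon\to0$. ∎

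## VIII. Conclusions

For interference-free half-duplex networks of bounded degree, with any number of panels per node, the best polynomial-time ratio for MTFS is a constant $\alpha^*\in(1/2,2/3]$, with optimality in the sense of UG-hardness. Nearly half of the optimum is attainable without any degree bound. For identical radios with many RF chains and single-stream links, our bounds are $3/5-o(1)$ and $2/3$. The value of $\alpha^*$ remains open, as does whether it is also the threshold for single-panel nodes or for unbounded degree.

## Appendix

### A. Proof of Lemma 2

**Part (a).** This is the approximate separation argument of [22]. Let $\pi$ range over probability vectors on $\mathcal W$, with $\pi_{\mathrm{eNB}}=0$. Give a link from node $v$ to node $v'$ the weight $w_e(\pi)=c_e(\pi_{v'}-\pi_v)$. By duality,
$$\theta^*=\min_\pi\max_{\text{slots }z}w(\pi)\cdot z.$$
The links of positive weight form an acyclic subnetwork, so the given algorithm applies. Repetition turns its expected ratio into a ratio $\alpha'=\alpha-\varepsilon/2$ with high probability.

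For a target $\theta$, run the ellipsoid method on the inequalities $w(\pi)\cdot z\le\theta$, using the algorithm to look for a violated one. If it finds none at some $\pi$, then $\theta^*\le\theta/\alpha'$. Otherwise we obtain polynomially many slots whose inequalities are infeasible. By duality, a schedule of these slots gives every mmBS more than $\theta$. Binary search over $\theta$ proves (a).

**Part (b).** Number the nodes $1,\dots,n$ topologically, and put $K=\lceil n/\varepsilon\rceil$. Take one copy of the network for each $s\in\{1-n,\dots,K-2\}$. Place node $i$ of copy $s$ in *layer* $s+i$, clipped to $[0,K]$. A link from node $i$ to node $j$ gets capacity $w_e/(j-i)$.

Add a hub to each layer. The hub of layer 0 is the eNB. Join each hub to the next by a *slow* link of capacity $\varepsilon\Omega/|\mathcal E|\le\varepsilon\,\mathrm{opt}$. Add $N$ leaf mmBSs to layer $K$. Finally, join each hub to all other nodes of its layer by *fast* links in both directions, omitting links into the eNB.

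For the upper bound, multiply each node's throughput by its layer and sum. For an optimal schedule the sum is at least $NK\theta^*$. Each copy contributes at most $\mathrm{opt}$, each slow link at most $\varepsilon\,\mathrm{opt}$, and the fast links nothing. There are at most $(1+\varepsilon)K$ copies, so $N\theta^*\le(1+2\varepsilon)\,\mathrm{opt}$.

For the lower bound, put $\theta=(1-\varepsilon)\,\mathrm{opt}/N$. Run an optimal slot in all copies for time $1-\varepsilon$. A link from $i$ to $j$ crosses each boundary between consecutive layers in exactly $j-i$ copies. So exactly $N\theta$ units of data cross each boundary.

Let $n'$ be the number of non-leaf mmBSs. The slow links bring a further $\theta$ units for each of them to its layer. Used one at a time, they need time at most $Kn'|\mathcal E|/(\varepsilon N)$. This is at most $\varepsilon/2$ for a polynomially large $N$.

Every layer other than layer 0 now has the net inflow that its mmBSs require, and the eNB supplies layer 0. The fast links, used one at a time, distribute the data within each layer. The amounts involved do not depend on their capacity, so a large enough capacity lets them finish in time $\varepsilon/2$. ∎

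### B. Proof that $\alpha^*>1/2$

Let $F=\sum_jf_j$ be an assembly with an SDP solution of value $c$, and let $F^*=\max F$. Let $S_j$ be a random set with distribution $\mu_j$. By (3), $x_v=\Pr[v\in S_j]$ is the same for all networks $j$ containing $v$. Put $\tau=10^{-4}$, and call $v$ *biased* if $|x_v-1/2|>\tau$.

**Fixing the biased nodes.** We adapt double greedy [15]. Maintain sets $S^-\subseteq S^+$, initially the empty set and the set of all nodes. Define
$$\Psi=\sum_j\mathbb Ef_j\big((S_j\cup S^-)\cap S^+\big),\qquad\Gamma=F(S^-)+F(S^+).$$
Initially $\Psi=c$ and $\Gamma=0$.

For $v\in S^+\setminus S^-$, let $a=F(S^-+v)-F(S^-)$ and $b=F(S^+-v)-F(S^+)$. Lemma 1 gives $a+b\ge0$, as well as the following bounds.

- Adding $v$ to $S^-$ raises $\Gamma$ by $a$ and lowers $\Psi$ by at most $(1-x_v)b$.
- Removing $v$ from $S^+$ raises $\Gamma$ by $b$ and lowers $\Psi$ by at most $x_va$.

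One of these moves has a nonnegative gain, and a loss of at most $\sqrt{x_v(1-x_v)}$ times that gain. For $a,b>0$, this follows by multiplying the two ratios of loss to gain. Otherwise one move has nonnegative gain and no loss.

Process the biased nodes first, and let $\Psi_1,\Gamma_1$ be the values at that point. Then $\Psi_1\ge c-(1/2-\tau^2)\Gamma_1$. Processing the other nodes ends with $S^-=S^+=S$ and $F(S)\ge\Psi_1-(2F(S)-\Gamma_1)/2$. Hence
$$2F^*\ge c+\tau^2\Gamma_1.$$
If $\Gamma_1\ge c/1000$, then $F^*\ge(1/2+5\cdot10^{-12})c$. From now on assume $\Gamma_1<c/1000$.

Return to the sets $S^\pm$ obtained after the biased nodes. In network $j$, take an optimal slot for $(S_j\cup S^-)\cap S^+$. Delete its links with tail in $S^-$ or head outside $S^+$. Their weight is at most $f_j(S^-)+f_j(S^+)$. Call the remaining random slot $Z_j$. It uses only unbiased nodes, and
$$U:=\sum_j\mathbb E[w\cdot Z_j]\ge\Psi_1-\Gamma_1\ge0.9985\,c.$$

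Put $m_j=\mathbb EZ_j/(1/2+\tau)$. This vector obeys the stream bounds. It also obeys each panel bound separately for outgoing and for incoming links. Call such a vector *admissible*. The restriction of an admissible vector to the links cut by any set $S$ satisfies (1). Write $m_j[S]$ for the weight of this restriction, and let $U'=\sum_j\mathbb E\,m_j[S_j]$.

**Hyperplane rounding.** A link between unbiased nodes $v,v'$ is cut by $S_j$ with probability at most $(1-\langle\mathbf u_v,\mathbf u_{v'}\rangle)/4+\tau$. By [17],
$$F^*\ge0.878\,(U'-2\tau U). \tag{7}$$

**Uniform rounding.** Let $m$ be admissible in a network with slot value function $f$. Let $Z$ be a slot supported on the links cut by a set $S$. For a uniformly random node set $X$, we claim that
$$\mathbb Ef(X)\ge\tfrac14\,w\cdot m+\tfrac1{64}\big(\tfrac23\,w\cdot Z-m[S]\big). \tag{8}$$

Split each panel into an outgoing and an incoming copy, which gives a bipartite graph. Flow decomposition writes $Z-m$ as a nonnegative combination of alternating paths and cycles. Their plus links have $Z_e>m_e$, and their minus links have $Z_e<m_e$. The paths that end with a plus link at a given panel copy have total coefficient at most its unused capacity under $m$.

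Form a *piece* from every two consecutive plus links of a path or cycle, together with their adjacent minus links. At each end of a path, also form a piece from the outermost plus link and its adjacent minus links. A cycle with a single plus link is taken twice. Every plus link now lies in two pieces, and every minus link in at most three.

Give each piece one third of the coefficient of its path or cycle. Adding any collection of pieces to $m$ then leaves it admissible.

The *gain* of a piece is the change it makes to the weight on the links cut by $S$. Summing over these links, the total gain is at least
$$\sum_e w_e\Big(\tfrac23(Z_e-m_e)^+-(m_e-Z_e)^+\Big)\ge\tfrac23\,w\cdot Z-m[S].$$
A piece meets at most six nodes, so $X$ agrees with $S$ on them with probability at least $1/64$. Add to $m$ all pieces of positive gain on which $X$ and $S$ agree, and restrict the result to the links cut by $X$. Since $\mathbb E\,m[X]=w\cdot m/4$, this proves (8).

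Averaging (8) over $S_j$ and summing over $j$ gives
$$F^*\ge\frac{U}{2+4\tau}+\frac U{96}-\frac{U'}{64}.$$
Eliminating $U'$ with (7) yields $F^*\ge0.5013\,U\ge0.5005\,c$. In both cases $F^*\ge(1/2+5\cdot10^{-12})c$, so $\alpha^*>1/2$. ∎
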